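# Energy risk of modular and semi-modular Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-modular posterior mixes the cut and full posteriors with a data-dependent weight. Under a trace condition, the weight can be chosen so that the *mean* of the mixture dominates the mean of the cut posterior. We ask when the mixture dominates the cut posterior as a *distribution*, and answer the question completely for the energy score of every order $\beta\in(0,2)$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of the difference between the two limiting posterior covariances. Some weight based on the gap between the posterior means gives dominance over all local misspecifications if and only if
$$\max_{1\le j\le r}\Big\{(j-1)\Big(1-\frac\beta2\Big)+\frac{\lambda_j+\dots+\lambda_r}{\lambda_j}\Big\}>4-\beta .$$
For the usual energy score, dominance is impossible when $r\le3$ and always possible when $r\ge6$. Thus in some models the cut posterior mean can be improved by pooling but the distribution cannot. In others the distribution can be improved although no weight improves the mean.

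## 1 Introduction

When one module of a Bayesian model is suspect, cutting feedback stops it from influencing the parameters of a trusted module (Liu, Bayarri and Berger, 2009; Plummer, 2015). The price is that any useful information in the suspect module is lost. Semi-modular posteriors (SMPs) aim to recover some of it (Carmona and Nicholls, 2020). The simplest SMP is a linear pool of the cut and full posteriors (Chakraborty et al., 2022).

Frazier and Nott (2023) give this pool a James–Stein weight and study its risk under local misspecification. Their calculation is carried out for the mean of the pool. For squared error in the trusted parameter, it gives dominance when $\operatorname{tr}W>2\lambda_1$, where $W$ is the difference between the cut and full covariances. This is the trace condition of Bock (1975), who also showed that it is necessary for weights depending only on a Mahalanobis distance. See Green and Strawderman (1991), Tan (2015) and Hansen (2016) for related results.

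However, the pool does not move either posterior. When they disagree, it keeps the cut posterior where it is and adds a small, distant second mode. This may improve the mean, but it is unclear whether it improves the distribution. Stein effects for density estimates are known under Kullback–Leibler loss (Komaki, 2001; George, Liang and Xu, 2006) and integrated squared error (Kubokawa, Marchand and Strawderman, 2015), but there the density may be moved or reshaped freely. Linear pools under kernel scores are studied by Allen, Ginsbourger and Ziegel (2024) and Krüger (2024) in forecasting. We know of no result that determines when a pool dominates one of its components under such a score, uniformly over an unknown bias in the other.

We make three contributions. First, we show that a shrinkage weight dominates under the energy score of order $\beta$ when $\operatorname{tr}W>(4-\beta)\lambda_1$. Second, we give a necessary and sufficient condition over all measurable weights, including the boundary case. It is strictly weaker than this trace condition, and the additional cases require weights concentrated in parabolic tubes. Third, we show that these additional cases have no counterpart for the mean.

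Section 2 gives the framework, Section 3 the results, and Section 4 some examples. Section 5 concludes. All proofs are in the appendix.

## 2 Setup and Discussion of the Pooled Posterior

### 2.1 Setup

Consider a two-module likelihood $f_1(z_{1:n}\mid\theta_1)f_2(z_{1:n}\mid\theta_1,\theta_2)$ in which only $f_2$ is suspect. The cut posterior $\pi_{\rm cut}$ for $\theta_1\in\mathbb R^{d_1}$ uses $f_1$ alone, while $\pi_{\rm full}$ is the usual marginal posterior. They share the conditional posterior of $\theta_2$, so we study $\theta_1$. Write $\bar\theta_{\rm cut},\bar\theta_{\rm full}$ for their means and $\theta_{1,0}$ for the true value.

**Assumption 1 (Local misspecification).** The matrices $V_c,V_f$ are positive definite, and $W=V_c-V_f$ is positive semi-definite of rank $r\ge1$. The data generating sequences are indexed by a bias $b$, which takes every value in the range of $W$. Under each sequence:

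(i) $\sqrt n(\bar\theta_{\rm cut}-\theta_{1,0},\ \bar\theta_{\rm full}-\theta_{1,0})\Rightarrow(\xi_c,\xi_f)$, a jointly normal pair with means $0,b$, variances $V_c,V_f$ and cross-covariance $V_f$.

(ii) The two posteriors, centred at their means and scaled by $\sqrt n$, converge in probability to $N(0,V_c)$ and $N(0,V_f)$ in 2-Wasserstein distance.

**Remark 1.** This is the Gaussian limit of Frazier and Nott (2023), with convergence of second moments added. In their notation, $V_c=\mathcal I_{p(11)}^{-1}$, $V_f=\mathcal I_{11.2}^{-1}$, and $b$ is the first block of $\mathcal I^{-1}\eta$.

Rotate coordinates so that the range of $W$ is $\mathbb R^r\subseteq\mathbb R^{d_1}$, on which $W$ acts as $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Let $X_n$ be the projection of $\sqrt n(\bar\theta_{\rm full}-\bar\theta_{\rm cut})$ on $\mathbb R^r$. A *weight* is a measurable function $\omega:\mathbb R^r\to[0,1]$, and its SMP is
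$$\pi_\omega=\{1-\omega(X_n)\}\pi_{\rm cut}+\omega(X_n)\pi_{\rm full}.$$

**Motivating example: biased mean.** As in Liu et al. (2009), suppose one sample is reliable and a second is biased. We observe independent means $\bar y_1\sim N(\theta_1,2\Lambda/n)$ and $\bar y_2\sim N(\theta_1+2b/\sqrt n,\,2\Lambda/n)$. The model assumes $b=0$ and has a flat prior. Then Assumption 1 holds exactly for every $n$, with $V_c=2\Lambda$ and $V_f=W=\Lambda$. Every spectrum therefore occurs, and in this example all results below are finite-sample results.

### 2.2 Measuring posterior accuracy through the energy score

For independent draws $Y,Y'$ from $\pi$, the energy score of order $\beta$ is
$$S_\beta(\pi,\theta)=\mathbb E|Y-\theta|^\beta-\tfrac12\mathbb E|Y-Y'|^\beta\ \ge0 .$$
It is strictly proper for $0<\beta<2$, among distributions with a finite moment of order $\beta$ (Gneiting and Raftery, 2007). The usual choice is $\beta=1$. At $\beta=2$ it reduces to the squared error of the mean. Other Euclidean norms are covered by a linear change of parameter. With the trimming used by Frazier and Nott, define the *energy risk*
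$$\mathrm R_\beta(\omega,b)=\lim_{\nu\to\infty}\liminf_{n\to\infty}\mathbb E_n\min\{n^{\beta/2}S_\beta(\pi_\omega,\theta_{1,0}),\nu\}.$$

Let $\phi_V(x)=\mathbb E|x+\xi|^\beta$ for $\xi\sim N(0,V)$. Throughout, $Z\sim N(0,\Lambda)$ and $X=b+Z$. On $\mathbb R^r$ define
$$\phi=\phi_{V_c+V_f},\qquad\psi=\phi_{2V_f},\qquad k=\phi-\mathbb E\phi(Z),\qquad\mathcal E=\phi-\tfrac12\{\phi_{2V_c}(0)+\phi_{2V_f}(0)\}.$$

**Lemma 1.** *If Assumption 1 holds, $0<\beta\le2$, and $\omega$ is continuous almost everywhere, then $\mathrm R_\beta(\omega,b)-\mathrm R_\beta(0,b)$ equals*
$$\Delta_\omega(b):=\mathbb E\big[\omega(X)\{\psi(b)-\phi(X)-k(Z)\}+\omega(X)^2\mathcal E(X)\big].\tag{1}$$

In the Gaussian limit, (1) is the risk difference for every measurable weight, and we use it to compare all of them. A weight is *safe* if $\Delta_\omega(b)\le0$ for every $b$. It *strictly dominates* the cut posterior if $\Delta_\omega(b)<0$ for every $b$.

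## 3 The Energy Risk of Semi-Modular Posteriors

Unless stated otherwise, $0<\beta<2$. Put
$$s=1-\frac\beta2,\qquad\kappa_j=(j-1)s+\sum_{i\ge j}\frac{\lambda_i}{\lambda_j},\qquad\kappa=\max_{1\le j\le r}\kappa_j .$$
Note that $\kappa_1=\operatorname{tr}W/\lambda_1$ and $4-\beta=2+2s$.

### 3.1 Shrinkage weights

**Theorem 1.** *Suppose $\kappa_1>4-\beta$ and $0<\gamma<\beta\{\operatorname{tr}W-(4-\beta)\lambda_1\}$. For all sufficiently large $A$, the weight $\omega(x)=\gamma/(A+|x|^2)$ strictly dominates the cut posterior.*

Formally setting $\beta=2$ gives the familiar range $\gamma<2(\operatorname{tr}W-2\lambda_1)$. One might therefore expect the trace condition in Theorem 1 to be necessary. It is not.

### 3.2 General weights

**Theorem 2.** *The following are equivalent.*

*(i) Some safe weight is not zero almost everywhere.*

*(ii) Some Lipschitz weight strictly dominates the cut posterior.*

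*(iii) $\kappa>4-\beta$.*

The next result describes what a safe weight must look like. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $x_{<j}=(x_1,\dots,x_{j-1})$. Let $\bar\omega(x)$ be the average of $\omega$ over the ball with centre $x$ and radius $\langle x\rangle^s$.

**Theorem 3.** *Let $1\le j\le r+1$, and suppose $\kappa_i\le4-\beta$ for all $i<j$. If $\omega$ is safe, then for every $N$ there is a constant $C_N$ such that*
$$\bar\omega(x)\le C_N\langle x\rangle^{-2}\Big(1+\frac{|x_{<j}|}{\langle x\rangle^s}\Big)^{-N}\quad\text{for all }x.\tag{$*_j$}$$

**Remark 2.** Take $j=2$ and $x$ on the first axis. If $\kappa_1\le4-\beta$, no weight bounded below by a positive multiple of $\langle x\rangle^{-2}$ is safe. This rules out the weights of Theorem 1, and the weights $\min\{1,\gamma/x^\top\Upsilon x\}$ of Frazier and Nott for every $\gamma>0$ and positive definite $\Upsilon$. A safe weight must then concentrate on a tube, in which the two posteriors nearly agree along the directions where feedback removes the most variance.

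**Remark 3.** The following heuristic explains $\kappa_j$. For a slowly varying weight and large $x$,
$$-\Delta_\omega\approx\operatorname{tr}(a\nabla^2\omega)+\beta\operatorname{div}(\omega|x|^{-2s}\Lambda x)-|x|^\beta\omega^2,$$
with $a$ positive definite. The last term limits $\omega$ to order $|x|^{-2}$. The middle term is the Stein effect. The first rewards removing mass from the cut posterior in samples where its error is large. At distance $\rho$ along the $j$th axis, the first two terms balance when each earlier coordinate has width $\rho^s$. Coordinate $i\ge j$ spreads under the flow of $\Lambda$ to width $\rho^{\lambda_i/\lambda_j}$. The tube thus has volume $\rho^{\kappa_j}$ and carries a flux $\rho^{\kappa_j-2-2s}$, which must grow for the pool to gain. The use of differential inequalities in admissibility is due to Brown (1971, 1979). Our proofs work with the exact risk (1).

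**Corollary 1.** *(i) If $r\le4-\beta$, every safe weight vanishes almost everywhere.*

*(ii) If $\lambda_1=\dots=\lambda_r$, a strictly dominating weight exists if and only if $r>4-\beta$.*

*(iii) A strictly dominating weight exists for every $W$ of rank $r$ if and only if $r>3+2/(2-\beta)$.*

### 3.3 Comparison with the posterior mean

Tubes do not help under squared error. The following extends the necessity result of Bock (1975) to arbitrary weights, away from the boundary case.

**Theorem 4.** *If $\beta=2$ and $\operatorname{tr}W<2\lambda_1$, every safe weight vanishes almost everywhere.*

**Remark 4.** Adding one very large eigenvalue to the spectrum therefore removes all scope for improving the mean by pooling. In contrast, adding any positive eigenvalue increases $\kappa$, since each existing $\kappa_j$ gains a positive term.

## 4 Additional Examples

For $\beta=1$, the condition in Theorem 2 reads
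$$\lambda_{j+1}+\dots+\lambda_r>\tfrac12(5-j)\lambda_j\quad\text{for some }j\le r .$$
It always fails for $r\le3$, depends on the spectrum for $r\in\{4,5\}$, and always holds for $r\ge6$. Table 1 applies the results to the biased mean example.

| Spectrum of $W$ | $\kappa_1$ | $\kappa$ | Mean, some weight | Distribution, shrinkage weight | Distribution, some weight |
|---|---|---|---|---|---|
| $(1,1,1)$ | $3$ | $3$ | yes | no | no |
| $(1,1,1,1)$ | $4$ | $4$ | yes | yes | yes |
| $(4,1,1,1)$ | $7/4$ | $7/2$ | no | no | yes |
| $(16,8,4,2,1)$ | $31/16$ | $3$ | no | no | no |
| $(32,16,8,4,2,1)$ | $63/32$ | $7/2$ | no | no | yes |

*Table 1. Whether a pool can dominate the cut posterior. Means are compared by squared error, and distributions by the energy score with $\beta=1$. The positive entries for the mean follow from Bock (1975).*

## 5 Discussion

Improving the cut posterior mean and improving the cut posterior are different problems, and neither implies the other. Under the energy score, the second is decided by the spectrum of $W$ alone, although the risk depends on $V_c$ and $V_f$ separately.

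Our negative results concern linear pools whose weight depends on the gap between the posterior means. They do not cover procedures that move the posterior or use other diagnostics. Our positive results establish strict dominance but not a large gain. In particular, the tube weights vanish unless the gap is large, and we do not propose them for routine use. How much can be gained at $b=0$ by a safe weight remains open.

## A Supplementary Material

We write $p_V$ for the $N(0,V)$ density, $p=p_\Lambda$, and $A:B=\operatorname{tr}(A^\top B)$. Unnumbered positive constants $c,C$ may change from line to line. The notation $O(t^{-\infty})$ means $O(t^{-N})$ for every $N$. We use three facts without comment:

- Stein's identity, $\mathbb E[Zh(Z)]=\Lambda\mathbb E\nabla h(Z)$;
- Peetre's inequality, $\langle x+z\rangle^t\le C\langle x\rangle^t\langle z\rangle^{|t|}$;
- $\phi(x)=\mathbb E\psi(x\pm Z)$, and $k$ is even with $\mathbb Ek(Z)=0$.

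### A.1 Preliminary Results

**Lemma A.1.** *For positive definite $V$ and each integer $i\ge0$, we have $|\nabla^i\phi_V(x)|\le C\langle x\rangle^{\beta-i}$ and*
$$|\nabla^i\{\phi_V(x)-|x|^\beta\}|\le C|x|^{\beta-2-i}\qquad(|x|\ge1).$$
*Moreover, $\mathcal E(x)=|x|^\beta+O(1)$ and $\mathcal E(x)\ge c\langle x\rangle^\beta$.*

**Lemma A.2.** *There is a bounded continuous function $M$ on $\mathbb R^r$, with positive definite matrix values, such that*
$$a:=\mathbb EM(Z)=\tfrac12\mathbb E[k(Z)ZZ^\top]$$
*and the following holds. Let $h$ be bounded and Lipschitz, with distributional Hessian $G(z)dz+\mu(dz)$, where $G$ is bounded and $\mu$ is a positive semi-definite matrix measure. Then*
$$\mathbb E[h(Z)k(Z)]=\mathbb E[M(Z):G(Z)]+\int p(z)M(z):\mu(dz).$$

**Lemma A.3.** *Uniformly in $b$ and in bounded Lipschitz $\omega\ge0$,*
$$\mathbb E[\omega(X)\{\phi(X)-\psi(b)\}]=\mathbb E[\operatorname{div}(\omega\Lambda\nabla\phi)(X)]+O\Big(\mathbb E\Big[\frac{\langle Z\rangle^C}{\langle X\rangle^{2s}}\Big\{|\nabla\omega(X)|+\frac{\omega(X)}{\langle X\rangle}\Big\}\Big]\Big).$$

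The last lemma converts safety into a differential inequality for a smoothed marginal of $\omega$. Fix $j\le r$ and write $x=(y,u)$, where $y=x_{<j}$ and $u\in\mathbb R^{r'}$, $r'=r-j+1$. Subscripts $y$ and $u$ denote the corresponding blocks of vectors and matrices. For $w=(w_j,\dots,w_r)$ with $|w|\ge1$, let $K_w$ be the $N(w,\ell^2I)$ density, where $\ell=\varepsilon_1|w|^s$ and $\varepsilon_1>0$ is a small constant. Define
$$U(w)=\int\omega(x)K_w(u)\,dx,\qquad Q(w)=\int\omega(x)^2K_w(u)\,dx,$$
$$v(w)=\beta|w|^{-2s}\Lambda_uw,\qquad q=2-(j-1)s.$$
For any function $\Psi$ and large $|w|$, let $\Psi^*(w)=\sup\{\Psi(w'):|w'-w|\le|w|^s\log|w|\}$.

**Lemma A.4.** *Let $\omega$ be safe, and let $\varepsilon_1$ be small enough.*

*(i) Suppose that $j=1$ or that $(*_j)$ holds. There are $\delta\in(0,1)$, $R<\infty$ and bounded positive definite matrices $\tilde a(w)$ such that, for $|w|\ge R$,*
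$$\mathcal LU:=\tilde a:\nabla^2U+\operatorname{div}(Uv)\ \ge\ c|w|^\beta Q-C|w|^{-2s-\delta}U^*-O(|w|^{-\infty}).$$

*(ii) Suppose that $(*_j)$ holds. Then $U(w)\le C|w|^{-q}$. For each $\vartheta>0$ there is $c_\vartheta>0$ such that $U(w)\ge\vartheta|w|^{-q}$ implies $Q(w)\ge c_\vartheta|w|^{-q-2}$.*

### A.2 Proofs of Main Results

**Proof of Lemma 1.** The score of a pool is a quadratic in its weight, with coefficients that are continuous in 2-Wasserstein distance. The limit $X=\xi_f-\xi_c$ has a density on $\mathbb R^r$. Continuous mapping, followed by bounded and monotone convergence, shows that $\mathrm R_\beta(\omega,b)$ is the expected score at $0$ of the pool of $N(\xi_c,V_c)$ and $N(\xi_f,V_f)$ with weight $\omega(X)$.

Let $S_c,S_f$ be the scores of these two components. Expanding the score of the pool (compare Krüger, 2024, Proposition 5.1) gives
$$S_c+\omega\{S_f-S_c-\mathcal E(X)\}+\omega^2\mathcal E(X).$$
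Now $\xi_f$ is independent of $X$, and $\xi_c=(\xi_f-b)-Z$. Hence
$$\mathbb E(S_f\mid X)=\psi(b)-\tfrac12\phi_{2V_f}(0),\qquad\mathbb E(S_c\mid X)=\phi(Z)-\tfrac12\phi_{2V_c}(0).$$
Since $\mathbb E\phi(Z)=\phi_{2V_c}(0)$, formula (1) follows. ∎

**Proof of Theorem 1.** Uniformly in $A\ge\max(1,\gamma)$, we have $|\nabla^i\omega|\le C\omega\langle x\rangle^{-i}$ for $i=1,2$, and $\omega(b+z)\le C\omega(b)\langle z\rangle^2$. Lemma A.2 gives $\mathbb E[\omega(X)k(Z)]=O(\omega(b)\langle b\rangle^{-2})$. By Lemma A.1, for $|x|\ge1$,
$$\operatorname{div}(\omega\Lambda\nabla\phi)=\beta\omega|x|^{-2s}\Big\{\operatorname{tr}\Lambda-2s\frac{x^\top\Lambda x}{|x|^2}-2\frac{x^\top\Lambda x}{A+|x|^2}+O(|x|^{-2})\Big\}.$$
Also $\omega\mathcal E\le|x|^{-2s}\{\gamma+o(1)\}$. Lemma A.3 and dominated convergence now give
$$\Delta_\omega(b)\le\omega(b)|b|^{-2s}\big[\gamma-\beta\{\operatorname{tr}\Lambda-(2+2s)\lambda_1\}+o(1)\big]$$
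as $|b|\to\infty$, uniformly in $A$. So $\Delta_\omega<0$ outside a ball that does not depend on $A$.

Uniformly on that ball, as $A\to\infty$,
$$\frac A\gamma\Delta_\omega(b)\to\phi_{2V_f}(b)-\phi_{2V_c}(b)=-\int_0^1W:\nabla^2\phi_{2V_f+2tW}(b)\,dt .$$
The hypothesis forces $d_1\ge3$. The distribution $W:\nabla^2|x|^\beta$ is therefore the locally integrable function $\beta|x|^{-2s}(\operatorname{tr}W-2s\,x^\top Wx/|x|^2)$, which is positive. Its Gaussian smoothings are positive, so the limit above is continuous and strictly negative. ∎

**Proof of Theorem 3.** We use a comparison argument. Let $\Psi>0$, and suppose that $\tau=\sup_{|w|\ge1}U/\Psi$ is attained at a point $w$ with $|w|\ge R$, near which $\Psi$ is smooth. There $U=\tau\Psi$, $\nabla U=\tau\nabla\Psi$ and $\nabla^2U\preceq\tau\nabla^2\Psi$. Lemma A.4(i) gives
$$c|w|^\beta Q\le\tau\{\mathcal L\Psi+C|w|^{-2s-\delta}\Psi^*\}+O(|w|^{-\infty}).\tag{2}$$

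*Step 1: the case $j=1$.* This is a bound of the type due to Keller (1957) and Osserman (1957). Here $U\le1$ and $Q\ge U^2$. Take $\Psi=C_0|w|^{-2}+\vartheta|w|$, with $C_0\ge R^2$ and $\vartheta>0$. If $\tau>1$, it is attained at some $|w|>R$. With constants independent of $C_0$ and $\vartheta$, we have $|\mathcal L\Psi|\le C|w|^{-2s}\Psi$ and $\Psi^*\le C\Psi$. Thus (2) gives $|w|^\beta U^2\le C|w|^{-2s}U$, that is, $U\le C|w|^{-2}$. For large $C_0$ this contradicts $U>\Psi$. Letting $\vartheta\to0$ gives $U\le C_0|w|^{-2}$. Since $\bar\omega\le CU$, the bound $(*_1)$ follows.

*Step 2: a barrier.* Assume $(*_j)$ and $\kappa_j\le2+2s$. The latter says that
$$T_j:=\sum_{i\ge j}\lambda_i\le(q+2s)\lambda_j,$$
and in particular $q+2s\ge1$. Fix any $N$ with $N(1-s)\lambda_j\ge T_j+1$. For $\zeta_0\ge R$, $C_0\ge1$, $\vartheta>0$ and $\varepsilon\in(0,\frac12)$, put
$$\zeta=\max\{|w_j|/|w|^s,\zeta_0\},\qquad\mathcal D=\{|w|\ge1:\ |w_j|>\zeta_0|w|^s\},$$
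$$\Psi_1=|w|^{-q}\zeta^{-N},\qquad\Psi_2=|w|^{2s}(\zeta|w|^s)^{-(q+2s)+\varepsilon},\qquad\Psi_3=\zeta^{-\delta/4}\Psi_2,$$
and $\Psi=C_0\Psi_1+\vartheta(\Psi_2+\Psi_3)$. In the rest of this step, constants do not depend on $\zeta_0,C_0,\vartheta,\varepsilon$.

On $\mathcal D$ we have $|w|\ge\zeta>\zeta_0$, and each $\Psi_i$ has the form $P=|w|^{e_1}|w_j|^{-e_2}$. With $\bar\lambda=w^\top\Lambda_uw/|w|^2\in(0,\lambda_j]$, direct differentiation gives
$$\mathcal LP=\beta|w|^{-2s}P\,\{T_j+(e_1-2s)\bar\lambda-e_2\lambda_j+O(\zeta^{-2})\}.$$
Apart from the $O(\zeta^{-2})$ term, the braces for $\Psi_1,\Psi_2,\Psi_3$ are at most
$$-1,\qquad\varepsilon\lambda_j,\qquad\varepsilon\lambda_j-(1-s)\lambda_j\delta/4 .$$

Since $|\nabla\zeta|\le2|w|^{-s}$ and $\zeta\ge1$, we have $\Psi^*\le C(\log|w|)^C\Psi$. Also $\Psi\ge|w|^{-q-N}$ on $\mathcal D$. If $\tau\ge1$, the error terms in (2) and the $O(\zeta^{-2})$ terms are therefore at most $C\tau|w|^{-2s}\zeta^{-\delta/2}\Psi$ in total. Fix $\zeta_0$ so large that they are absorbed by the negative terms from $\Psi_1$ and $\Psi_3$. At a maximum point in $\mathcal D$ with $\tau\ge1$, inequality (2) and Lemma A.4(ii) then give
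$$c|w|^\beta Q\le\beta\varepsilon\lambda_j|w|^{-2s}U\le C\varepsilon|w|^{-q-2s}.\tag{3}$$

*Step 3: induction.* By Lemma A.4(ii), we can fix $C_0$ so that $U\le C_0\Psi_1$ outside $\mathcal D$. On $\mathcal D$ we have $\Psi_2\ge|w|^{-q+\varepsilon}$, so $U/\Psi\to0$ at infinity there. If $\tau>1$, it is therefore attained in $\mathcal D$, at a point where $U\ge\vartheta|w|^{-q}$. By Lemma A.4(ii), the left side of (3) is at least $c\,c_\vartheta|w|^{-q-2s}$. This is impossible when $\varepsilon$ is small in terms of $\vartheta$.

Hence $U\le\Psi$ for such $\varepsilon$. Letting $\varepsilon\to0$ and then $\vartheta\to0$ gives $U\le C_0|w|^{-q}\zeta^{-N}$.

For large $x=(y,w)$ with $|y|\le|w|$, we have $\bar\omega(x)\le C|w|^{-(j-1)s}U(w)$. Consequently
$$\bar\omega(x)\le C\langle x\rangle^{-2}(1+|x_j|/\langle x\rangle^s)^{-N}.$$
For $|y|>|w|$ the same bound follows from $(*_j)$, and for bounded $x$ it is trivial. Combining it with $(*_j)$ proves $(*_{j+1})$. ∎

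**Proof of Theorem 2.** Clearly (ii) implies (i).

**Part 1: (i) implies (iii).** Suppose $\kappa\le4-\beta$ and $\omega$ is safe. By $(*_{r+1})$, $\int\langle x\rangle^N\omega\,dx<\infty$ for all $N$. We may thus integrate (1) over $b$ and apply Fubini's theorem. Because $\mathbb E\{\psi(x-Z)-\phi(x)-k(Z)\}=0$ for each $x$,
$$0\ge\int\Delta_\omega(b)\,db=\int\omega^2\mathcal E\,dx .$$
Hence $\omega=0$ almost everywhere.

**Part 2: (iii) implies (ii).** By Theorem 1, we may assume $\kappa_j>2+2s$ for some $j\ge2$. Write $x=(y,x',x'')$. Here $y=x_{<j}$, the block $x'$ contains the coordinates $i\ge j$ with $\lambda_i=\lambda_j$, and $x''$ contains the rest, if any. Choose $\alpha\in(s,1)$ with $\alpha\lambda_j>\lambda_i$ for all coordinates $i$ in $x''$. Put
$$\rho=|x'|,\qquad\eta=y/\rho^s,\qquad B=\Lambda_y-s\lambda_jI\succ0,\qquad m=\lambda_j(\kappa_j-2-2s)>0.$$
Then $\operatorname{tr}\Lambda-(2+2s)\lambda_j=\operatorname{tr}B+m$.

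*Step 1: the cross-section.* Let $T\succ0$ solve the Lyapunov equation $BT^{-1}+T^{-1}B=2a_y/\beta$. This implies $\beta\operatorname{tr}B=\operatorname{tr}(a_yT)$ and $\beta\eta^\top BT\eta=\eta^\top Ta_yT\eta$. Set $\chi=\eta^\top T\eta$ and $g(\eta)=(1-\varepsilon_0\chi)e^{-\chi/2}$. Differentiation gives
$$a_y:\nabla^2g+\beta\operatorname{div}(gB\eta)+\beta mg=e^{-\chi/2}\big[2\varepsilon_0\{\eta^\top Ta_yT\eta-\operatorname{tr}(a_yT)\}+\beta m(1-\varepsilon_0\chi)\big].\tag{4}$$
For small $\varepsilon_0>0$, the right side is positive on the ellipsoid $\{\varepsilon_0\chi\le1\}=\{g\ge0\}$. Indeed, the term in $m$ outweighs the negative term where $\varepsilon_0\chi\le\frac12$, and the braces are positive elsewhere. Fix such an $\varepsilon_0$, and let $4c_1>0$ be the minimum of (4) on the ellipsoid. There we also have
$$\eta\cdot\nabla g=-\chi e^{-\chi/2}(1+2\varepsilon_0-\varepsilon_0\chi)\le0,$$
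and this is at most $-c$ where $0\le g\le\frac12$.

*Step 2: the weight.* For an integer $N\ge1$, $L\ge1$ and $\varepsilon\in(0,1]$, define on $\{\rho>0\}$
$$H=(L/\rho)^{2N}+(|x''|/\rho^\alpha)^{2N},\qquad F=g(\eta)-H,\qquad f=\rho^{-2}F.$$
Let $\Omega=\{F>0\}$ and $\omega=\varepsilon f\,1_\Omega$. We will choose $\varepsilon$ and $N$, then a distance $D\ge1$, and finally $L$.

On $\overline\Omega$ we have $\rho\ge L$, $|y|\le C\rho^s$ and $|x''|\le\rho^\alpha$. Within distance $\rho^{s/2}$ of $\Omega$, for large $L$ and $i=1,2$,
$$|\nabla^iF|\le C\rho^{-is},\qquad|\nabla^iH|\le C\rho^{-i\alpha},\tag{5}$$
where $C$ may depend on $N$. In particular $\omega$ is a Lipschitz weight.

Let $\mathfrak D=\sum_{i\ge j}\lambda_ix_i\partial_i$. On $\{F\ge0\}$,
$$\mathfrak D\{g(\eta)\}=-s\lambda_j\,\eta\cdot\nabla g\ge0,\qquad-\mathfrak DH\ge c_2NH,$$
with $c_2>0$ independent of $N$ and $L$. It follows that $\mathfrak D\omega\ge-2\lambda_j\omega$ almost everywhere. On $\{F=0\}$ either $H\ge\frac12$ or $g\le\frac12$, so $\mathfrak DF\ge c$ and $|\nabla F|\ge c/\rho$. Hence $\partial\Omega$ is smooth. By (5), each of its points is touched by a ball of radius $c/\rho$ contained in $\Omega$.

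*Step 3: a lower bound for the gain.* On $\Omega$, for some $\delta>0$, we have $|x|/\rho=1+O(\rho^{-\delta})$ and $x^\top\Lambda x/|x|^2=\lambda_j+O(\rho^{-\delta})$. Lemma A.1 and differentiation give
$$\rho^{2+2s}\operatorname{div}(f\Lambda\nabla\phi)=\beta\{(\operatorname{tr}B+m)F+B\eta\cdot\nabla g-\mathfrak DH\}+O(\rho^{-\delta}),$$
$$\rho^{2+2s}M(z):\nabla^2f=M_y(z):(\nabla^2g)(\eta)+O(\rho^{-\delta}).$$
The distributional Hessian of $f1_\Omega$ is $1_\Omega\nabla^2f\,dx+|\nabla f|^{-1}\nabla f\nabla f^\top d\sigma$, where $\sigma$ is surface measure on $\partial\Omega$.

Write $\Gamma(z,\eta)=\{M_y(z)-a_y\}:\nabla^2g(\eta)$ and $C_1=\sup|\Gamma|<\infty$. Fix $N$ with $\beta(c_2N-\operatorname{tr}B-m)\ge3C_1$. Fix $\varepsilon$ so that $\varepsilon f^2\mathcal E\le c_1\rho^{-2-2s}$ on $\Omega$ for all $L$, which is possible because $f\le\rho^{-2}$. Then (1), (4) and Lemmas A.2 and A.3 yield
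$$-\frac{\Delta_\omega(b)}\varepsilon\ge\mathbb E\Big[\frac{1_\Omega(X)}{\rho^{2+2s}}\big\{3c_1+3C_1H+\Gamma(Z,\eta)-C\rho^{-\delta}\langle Z\rangle^C\big\}\Big]+I(b).\tag{6}$$
Here $\rho,\eta,H$ are evaluated at $X$, and
$$I(b)=\int_{\partial\Omega}\frac{\nabla f^\top M(x-b)\nabla f}{|\nabla f|}\,p(x-b)\,d\sigma(x)\ge0 .$$

*Step 4: biases with $\operatorname{dist}(b,\Omega)\le D$.* Let $\rho_0=\rho(b)\ge L-D$. The interior balls of Step 2 show that $\Pr(X\in\Omega)\ge c_D\rho_0^{-r}$. The event $|Z|>\log\rho_0$ contributes $O(\rho_0^{-\infty})$ to (6), which is negligible in comparison. Off that event, $\rho(X)/\rho_0\to1$, $\eta(X)-\eta(b)\to0$ and $H(X)-H(b)\to0$, uniformly as $L\to\infty$. Therefore, uniformly over these $b$,
$$-\frac{\Delta_\omega(b)}\varepsilon\ge\rho_0^{-2-2s}\,\mathbb E\big[1_\Omega(X)\{3c_1+3C_1H(b)+\Gamma(Z,\eta(b))-o(1)\}\big]+I(b).$$
There are three cases.

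(a) If $H(b)\ge\frac13$, the braces are positive for large $L$.

(b) Suppose the ball of radius $D$ about $b$ lies in $\Omega$. Since $\mathbb E\Gamma(Z,\eta(b))=0$, the expectation is at least $3c_1\Pr(|Z|\le D)-C_1\Pr(|Z|>D)-o(1)$. This is positive for large $D$ and $L$.

(c) Otherwise there is $x_0\in\partial\Omega$ within distance $D$ of $b$, and $g(\eta(x_0))=H(x_0)\le\frac12$ for large $L$. By Step 1, $|\nabla F(x_0)|\ge c\rho_0^{-s}$. By (5), on the unit ball about $x_0$, the function $F/|\nabla F(x_0)|$ is within $o(1)$ in $C^2$ of an affine function that has unit gradient and vanishes at $x_0$. So $\partial\Omega$ has area at least $c$ in that ball, and $I(b)\ge c_D\rho_0^{-2-s}$. This outweighs the other term, which is at least $-C\rho_0^{-2-2s}$.

In every case $\Delta_\omega(b)<0$.

*Step 5: biases with $\operatorname{dist}(b,\Omega)>D$.* In this step constants do not depend on $D$ or $L$. For $x\in\Omega$ put $z=x-b$ and $t=(|x|^2+|z|^2)^{1/2}$, so that $|b|^2=t^2-2x\cdot z$. Concavity of $u\mapsto u^{\beta/2}$ gives
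$$|b|^\beta\le t^\beta-\beta t^{-2s}x\cdot z,\qquad t^\beta-|x|^\beta-|z|^\beta\le-c_3\min(|x|,|z|)^\beta,$$
where $c_3=2-2^{\beta/2}>0$. We have $\mathfrak D\omega\ge-2\lambda_j\omega$, $|\mathfrak Dt|\le Ct$ and $t\ge1$ on $\Omega$. Stein's identity therefore gives
$$\mathbb E\Big[\omega t^{-2s}\sum_{i\ge j}X_iZ_i\Big]=\mathbb E\Big[\Big(\sum_{i\ge j}\lambda_i+\mathfrak D\Big)(\omega t^{-2s})\Big]\ge-C\,\mathbb E\omega(X).$$
By Lemma A.1, each of $\phi,\psi,k$ differs from $|\cdot|^\beta$ by a bounded function. Also $\omega\mathcal E$ is bounded, and $|y|\le C|x|^s$ on $\Omega$. Hence
$$\Delta_\omega(b)\le\mathbb E\big[\omega(X)\{C-c_3\min(|X|,|Z|)^\beta+Ct^{-2s}|X|^s|Z|\}\big].\tag{7}$$

The ratio of $t^{-2s}|x|^s|z|$ to $\min(|x|,|z|)^\beta$ is at most
$$\begin{cases}|x|^{-s}|z|^{2s-1}\le\max(|x|^{-s},|x|^{s-1}),&1\le|z|\le|x|,\\[2pt]|x|^{3s-2}|z|^{1-2s}\le\max(|x|^{s-1},|x|^{-2s^2}),&|x|<|z|\le|x|^{2+s}.\end{cases}$$
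On $\Omega$ we have $|x|\ge L$ and $|z|>D$. For large $D$ and $L$, the braces in (7) are thus at most $-1$, except on $\mathcal B=\{x\in\Omega:|z|>|x|^{2+s}\}$.

It remains to show that $\mathcal B$ is negligible. If it is not empty, then $|b|\ge L^2/2$, and its points satisfy $L\le|x|\le R_0:=(2|b|)^{1/(2+s)}$. Put $R_1=|b|^{1/2}$, so that $R_1/R_0\to\infty$ as $L\to\infty$. Define
$$h(R)=|b_y|R^s+|b'|R+|b''|R^\alpha,\qquad e(x)=\log\frac{p(x-b)}{p(b)}=b^\top\Lambda^{-1}x-\tfrac12x^\top\Lambda^{-1}x.$$
On $\mathcal B$, $e(x)\le Ch(R_0)\le C(R_0/R_1)^sh(R_1)$.

Now take the point whose three blocks point along those of $\Lambda^{-1}b$ and have lengths $cR_1^s$, $R_1$ and $R_1^\alpha/2$, with $c$ small. (Any direction will do for a zero block.) On the unit ball about this point, $F\ge\frac12$ and $e(x)\ge ch(R_1)-C|b|$. Since $h(R_1)\ge|b|^{1+s/2}$, for large $L$ we obtain
$$\mathbb E[\omega(X)1_{\mathcal B}(X)]\le e^{-|b|}\,\mathbb E\omega(X).$$
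On $\mathcal B$ the braces in (7) are at most $C|b|^2$. Hence $\Delta_\omega(b)\le-\frac12\mathbb E\omega(X)<0$.

Fixing $D$ large enough for Steps 4(b) and 5, and then $L$ large, completes the proof. ∎

**Proof of Corollary 1.** We have $\kappa\le r$, with equality when all eigenvalues are equal. Also $\kappa\ge\kappa_r=1+(r-1)s$, with equality when $\lambda_{i+1}\le s\lambda_i$ for all $i$. Finally, $1+(r-1)s>2+2s$ if and only if $r>3+1/s$. Apply Theorem 2. ∎

**Proof of Theorem 4.** For $\beta=2$, formula (1) becomes $\Delta_\omega(b)=\mathbb E[\omega^2|X|^2-2\omega X\cdot Z]$. Let $T=\operatorname{tr}\Lambda$. For $\mu\in\mathbb R^r$ and $t\ge0$, put $G_t(x)=p(e^{-t\Lambda}x-\mu)$ and $f(t)=\int\omega G_t$. The function $G_t$ has integral $e^{tT}$ and is a positive mixture of translates of $p$. Integrating $\Delta_\omega\le0$ against the mixing measure gives
$$\int\omega^2|x|^2G_t\le-2\int\omega\,\Lambda x\cdot\nabla G_t=2f'(t).$$
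In particular $f$ is nondecreasing. Split the integral defining $f$ at $|x_1|=e^{\lambda_1t}$, and use Cauchy–Schwarz on the outer part. For some $C_2,c_4>0$,
$$f(t)\le C_2e^{tT-2c_4\mu_1^2}+\{2f'(t)e^{(T-2\lambda_1)t}\}^{1/2}.$$
If $f(0)>2C_2e^{-c_4\mu_1^2}$, then $f'\ge f^2e^{(2\lambda_1-T)t}/8$ on $[0,c_4\mu_1^2/T]$, so that
$$\frac1{f(0)}\ge\frac18\int_0^{c_4\mu_1^2/T}e^{(2\lambda_1-T)t}\,dt .$$
Since $T<2\lambda_1$ and $f(0)\le1$, in either case $f(0)\le Ce^{-c\mu_1^2}$. The integral of $\omega$ over the unit cube centred at any $x$ is therefore at most $Ce^{-cx_1^2}$.

Now take $\mu=(\mu_1,0,\dots,0)$ with $|\mu_1|$ large, choose $t$ with $e^{\lambda_1t}=|\mu_1|^3$, and split at $|x_1|=\mu_1^2$. On the inner part use $\omega\le1$. On the outer part use the bound on cubes. This gives
$$f(0)\le f(t)\le Ce^{tT}\big(e^{-\mu_1^2/(2\lambda_1)}+e^{-c\mu_1^4}\big).$$
Hence $\int\omega(x)e^{\mu_1x_1/\lambda_1}p(x)\,dx\le C|\mu_1|^{3T/\lambda_1}$. Letting $\mu_1\to\pm\infty$ shows that $\omega=0$ almost everywhere. ∎

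### A.3 Proofs of Preliminary Results

**Proof of Lemma A.1.** The function $\phi_V$ is smooth. For $|x|=R\ge1$, use a smooth cutoff at scale $R$ to write $|\cdot|^\beta=h_1+h_2$. Here $h_1$ vanishes on the ball of radius $R/4$ about the origin, and $h_2$ vanishes outside the ball of radius $R/2$. Every derivative at $x$ of the Gaussian smoothing of $h_2$ is $O(e^{-cR^2})$. Also $\sup|\nabla^{i+2}h_1|\le CR^{\beta-2-i}$. Taylor's theorem gives $\mathbb E\nabla^ih_1(x+\xi)=\nabla^ih_1(x)+O(R^{\beta-2-i})$, and both derivative bounds follow.

Finally, $\mathcal E(x)$ is the score divergence between $N(0,V_c)$ and $N(x,V_f)$. These distributions differ because $V_c\ne V_f$, so $\mathcal E(x)>0$ by strict propriety. Continuity and $\mathcal E=|x|^\beta+O(1)$ give the lower bound. ∎

**Proof of Lemma A.2.** We have $|x|^\beta=\int_0^\infty(1-e^{-t|x|^2/2})\,\nu(dt)$, where $\nu(dt)=c_\beta t^{-1-\beta/2}dt$. Smoothing $e^{-t|x|^2/2}$ by $N(0,V_c+V_f)$ and restricting to $\mathbb R^r$ gives a constant in $(0,1]$ times $e^{-z^\top P_tz/2}$. Here $P_t$ is the leading $r\times r$ block of $(t^{-1}I+V_c+V_f)^{-1}$, so $0\prec P_t\preceq C\min(t,1)I$. The product of this function with $p$ is $c_tp_{\Lambda_t}$, where $0<c_t\le1$ and $\Lambda_t=(\Lambda^{-1}+P_t)^{-1}$. Hence
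$$kp=\int c_t(p_\Lambda-p_{\Lambda_t})\,\nu(dt).$$
Let $\Lambda_{t,u}=\Lambda_t+u(\Lambda-\Lambda_t)$. The heat equation gives $kp=\sum_{i,l}\partial_i\partial_l(M_{il}p)$, where
$$M(z)=\frac12\int\!\!\int_0^1c_t(\Lambda-\Lambda_t)\frac{p_{\Lambda_{t,u}}(z)}{p(z)}\,du\,\nu(dt).$$
Since $cI\preceq\Lambda_{t,u}\preceq\Lambda$, the density ratio is bounded. Also $0\prec\Lambda-\Lambda_t\preceq C\min(t,1)I$, and $\min(t,1)$ is $\nu$-integrable. So $M$ is bounded, continuous and positive definite, and $Mp$ is a Schwartz function. Integrating by parts twice, against $h$ and against $zz^\top$, proves the claims. ∎

**Proof of Lemma A.3.** Taylor's theorem and Lemma A.1 give $\phi(b)-\psi(b)=\frac12\Lambda:\nabla^2\phi(b)+O(\langle b\rangle^{\beta-3})$. Hence
$$\phi(X)-\psi(b)=\nabla\phi(b)\cdot Z+\Lambda:\nabla^2\phi(b)+\tfrac12(ZZ^\top-\Lambda):\nabla^2\phi(b)+O(\langle b\rangle^{\beta-3}\langle Z\rangle^6).$$
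Multiply by $\omega(X)$ and take expectations, using $\mathbb E[\omega Z]=\mathbb E[\Lambda\nabla\omega]$ and $\mathbb E[\omega(ZZ^\top-\Lambda)]=\mathbb E[\Lambda\nabla\omega\,Z^\top]$. The last two terms fall within the stated error. So does the effect of replacing $b$ by $X$ in the first two. ∎

**Proof of Lemma A.4.** *Localisation.* Put $\nu=(1-s)/4$ and
$$\mathcal C=\{x:\ |y|\le|w|^{s+\nu},\ |u-w|\le|w|^s\log|w|\}.$$
For every $c>0$, as $|w|\to\infty$,
$$\int_{\mathcal C^c}\omega(x)\langle x\rangle^2e^{-c|u-w|^2/\ell^2}dx=O(|w|^{-\infty}).\tag{8}$$
For $j=1$ this is a Gaussian tail bound. For $j>1$, the bound $(*_j)$ implies that $\omega$ has finite moments of all orders on $\mathcal O=\{|y|>\langle x\rangle^{s+\nu/2}\}$. Outside $\mathcal O$ we have $|y|\le C\langle u\rangle$. These two facts and the Gaussian tail bound handle the region $|u-w|>|w|^s\log|w|$. For large $|w|$, the rest of $\mathcal C^c$ lies in $\mathcal O\cap\{|x|\ge|w|/2\}$, where the moments give (8).

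*Part (i).* For large $|w|$, let $\varpi$ be the $N(w,\ell^2I-\Lambda_u)$ density. Then $\mathbb E\varpi(u-Z_u)=K_w(u)$ and $|\nabla^i\varpi|\le C\ell^{-r'-i}$. Multiply $\Delta_\omega(b)\le0$ by $\varpi(b_u)$ and integrate over $b\in\mathbb R^r$. This gives
$$\int\omega^2\mathcal EK_w\,dx\le\int\omega G\,dx,\qquad G(x)=\mathbb E\big[\varpi(u-Z_u)\{\phi(x)-\psi(x-Z)+k(Z)\}\big].\tag{9}$$
With absolute values inside, the last expectation is at most $C\langle x\rangle^2e^{-c|u-w|^2/\ell^2}$. So (8) justifies the use of Fubini's theorem.

We now expand $G$ on $\mathcal C$. Write $\phi(x)-\psi(x-Z)=\nabla\phi(x)\cdot Z+\varrho$. Then $\mathbb E\varrho=0$, and $|\varrho|\le C|w|^{-2s}\langle Z\rangle^4$ by Lemma A.1. Subtracting $\varpi(u)$ from $\varpi(u-Z_u)$ shows that $\varrho$ contributes $O(\ell^{-r'-1}|w|^{-2s})$.

Because $k$ is even and centred, a fourth-order Taylor expansion of $\varpi$ shows that $k$ contributes $a_u:\nabla^2\varpi(u)+O(\ell^{-r'-4})$. Within this error we may replace $\varpi$ by $K_w$. Applying Stein's identity to the remaining term gives
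$$G=a_u:\nabla_u^2K_w-\Lambda_u\nabla_u\phi(x)\cdot\nabla_uK_w+O(\ell^{-r'}|w|^{-3s}).\tag{10}$$

Let $J$ be the Jacobian of $v$ at $w$. Expand $\beta|x|^{-2s}\Lambda_uu$ about $(0,w)$, where its $y$-derivative vanishes. Together with Lemma A.1, this gives
$$\Lambda_u\nabla_u\phi(x)=v(w)+J(u-w)+O(|w|^{-1+2\nu})\quad\text{on }\mathcal C.$$
The Gaussian kernel satisfies
$$-J(u-w)\cdot\nabla_uK_w=(\operatorname{tr}J)K_w+\ell^2J:\nabla_u^2K_w,$$
$$\nabla_wK_w=-\nabla_uK_w+\ell\,(I:\nabla_u^2K_w)\nabla\ell,\qquad\nabla_w^2K_w=\nabla_u^2K_w+O(\ell^{-r'-1}|w|^{-1}).$$
Substituting these in (10) yields, on $\mathcal C$,
$$G=\tilde a(w):\nabla_w^2K_w+\operatorname{div}_w(K_wv)+O(\ell^{-r'}|w|^{-2s-2\delta}),\tag{11}$$
where $2\delta=\min\{s,(1-s)/2\}$ and
$$\tilde a(w)=a_u+\tfrac12\ell^2(J+J^\top)-\ell\,(v\cdot\nabla\ell)I=a_u+O(\varepsilon_1^2).$$
By Lemma A.2, $\tilde a(w)$ is positive definite when $\varepsilon_1$ is small.

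Integrate (11) against $\omega$. By (8), the integrals of $G$ and of the two main terms over $\mathcal C^c$ are $O(|w|^{-\infty})$. Over $\mathbb R^r$, the main terms integrate to $\mathcal LU(w)$. Covering the $u$-range of $\mathcal C$ by balls of radius $\ell$ gives
$$\ell^{-r'}\int_{\mathcal C}\omega\,dx\le C(\log|w|)^{r'}U^*(w).$$
Finally, $\mathcal E\ge c|w|^\beta$ on $\mathcal C$, so the left side of (9) is at least $c|w|^\beta Q-O(|w|^{-\infty})$. This proves (i).

*Part (ii).* On $\mathcal C$, $\langle x\rangle$ is comparable with $|w|$. Apply $(*_j)$ on cubes of side $c|w|^s$ covering $\mathcal C$, and use (8) elsewhere. This gives
$$\int(1+|y|/|w|^s)\,\omega K_w\,dx\le C_3|w|^{-q}$$
for large $|w|$. The integral is locally bounded in $w$, so after increasing $C_3$ the bound holds for all $|w|\ge1$. This proves the first claim.

If $U(w)\ge\vartheta|w|^{-q}$, Markov's inequality shows that the region $|y|\le(2C_3/\vartheta)|w|^s$ contributes at least $\frac12\vartheta|w|^{-q}$ to $U(w)$. Cauchy–Schwarz on this region gives
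$$\tfrac14\vartheta^2|w|^{-2q}\le C(|w|^s/\vartheta)^{j-1}Q(w).$$
Since $2q+(j-1)s=q+2$, the second claim follows. ∎
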